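# The Local Dimension of ReLU Networks from Their Activation Patterns: Exact Formulas and a Sharp Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local dimension of a ReLU network on a sample is the rank of the differential of its predictions with respect to its parameters. Bona-Pellissier, Malgouyres and Bachoc showed that the activation patterns determine it almost everywhere, and proposed to compute it directly from them. We settle the complexity of this problem for scalar outputs and generic inputs in $\mathbb R^{N_0}$.

For one hidden layer, and for two hidden layers with at most $N_0+1$ neurons in the first, we give exact formulas in the binary patterns and a deterministic polynomial-time algorithm.

With $N_0+2$ neurons in the first layer, the problem becomes universal: the generic kernel of any integer matrix of linear forms is the space of hidden symmetries of some network. Computing the local dimension, or merely deciding local identifiability, is then equivalent to Edmonds' problem on symbolic matrices. Any efficiently checkable formula would imply circuit lower bounds. The same barrier to computing the local dimension holds at every greater depth, even for networks of constant width.

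## 1 Introduction

Sections 1.1 and 1.2 motivate the question and make it precise. Section 1.3 summarizes the results, and Section 1.4 compares them with earlier work.

### 1.1 On the Importance of a Combinatorial Description

Let $f_\theta(X)$ be the predictions of a ReLU network with parameter $\theta$ on a sample $X$. Bona-Pellissier et al. (2024) put forward the *local dimension*
$$\operatorname{rank}Df_\theta(X)$$
as the counterpart, for neural networks, of sparsity in $\ell^1$ regularization. Locally, it is the dimension of the set of reachable predictions. It is also the codimension of the set of parameters making the same predictions, so it measures the flatness of minima. It governs local identifiability (Bona-Pellissier et al., 2022), and its deficit counts hidden symmetries (Grigsby et al., 2023).

The sparsity of a vector can be read from its support. For a ReLU network, the role of the support is played by the activation patterns. Bona-Pellissier et al. (2024, Theorem 1) prove that, for fixed $X$, the patterns determine the local dimension almost everywhere. They give a formula for widths $(1,N_1,1)$, and leave its computation from the patterns in general as an open direction. A general formula would list every reason for which a network can lose dimension, and would thus say what this regularity criterion favors.

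### 1.2 The Local Dimension as a Symbolic Rank

Once the binary matrix $\Delta$ of activation patterns is fixed, the Jacobian has polynomial entries in $\theta$ and $X$. Let $r(\Delta)$ be its generic rank. Any numerical substitution certifies a lower bound on $r(\Delta)$, and a random one gives the right value with high probability. The difficulty is to explain upper bounds. We call *checkable formula* an identity
$$r(\Delta)=\min_c\varphi(\Delta,c),$$
where $c$ ranges over strings of polynomial length and $\varphi$ is computable in polynomial time.

**Analogy with rigidity.** The degrees of freedom of a generic bar framework are also given by a Jacobian rank that depends only on a discrete object, its graph. In the plane, the theorem of Laman (1970) leads to a checkable formula. Both questions are instances of *Edmonds' problem* (Edmonds, 1967): given integer matrices $M_1,\dots,M_s$, compute the generic rank of
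$$M(z)=z_1M_1+\dots+z_sM_s.$$
A checkable formula for this general problem would prove long-sought circuit lower bounds (Kabanets and Impagliazzo, 2004). We determine which networks behave like plane frameworks and which contain the general problem.

### 1.3 Main Contributions and Organization of the Paper

The results, for networks with scalar output, are summarized below.

| Hidden layers | Widths | Computing $r(\Delta)$ |
|---|---|---|
| 1 | any | exact formula, polynomial time |
| 2 | $N_1\le N_0+1$ | exact formula, polynomial time |
| 2 | $N_1\ge N_0+2$ | equivalent to Edmonds' problem |
| 3 or more | even if all equal to $N_0$ | equivalent to Edmonds' problem |

- Section 3 eliminates the inputs at any depth. It also identifies examples that every regular critical point must fit.
- Section 4 gives the exact formulas. The main one, for two hidden layers, is Theorem 4.
- Section 5 realizes every symbolic matrix in a network with two hidden layers and $N_1=N_0+2$ (Theorem 5). With one more layer, the statement holds on the whole input space.
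- Section 6 derives the classification above (Theorem 7).

The proofs are given in Appendices A to D.

### 1.4 Related Works

The local dimension is the batch functional dimension of Grigsby et al. (2025). They bound it by the number of parameters minus the number of hidden neurons, a bound attained in almost all architectures (Grillo and Montúfar, 2026). It is also bounded by the rank of the path activation matrix (Grigsby and Lindsey, 2024). Theorem 4 interpolates between these two kinds of bounds, and shows that the best intermediate bound is exact.

Alexandr and Montúfar (2025) introduce the variety of affine maps attached to a list of patterns. For shallow networks, they give sufficient conditions for it to have the expected dimension. Alexandr et al. (2026) study its equations for two patterns, and Finkel et al. (2026) relate it to the functional dimension. Gegenfurtner et al. (2026) describe the symmetries of bottleneck networks with two hidden layers, observed on the whole input space. Our formulas hold for every list of patterns and every sample size.

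Propositions 1 and 3 are short consequences of a theorem of Rado (1942). For one hidden layer, a closely related rank criterion appears in Soudry and Hoffer (2017). The partitions in Theorem 4 are inspired by the geometric Dilworth truncation of Lovász (1977), and its proof uses a classical observation of Flanders (1962). The proof of Theorem 5 uses two standard devices, Gale duality and the encoding of linear systems by three-term equations. To our knowledge, Theorems 4, 5 and 7 are new.

## 2 ReLU Networks and Notations

### 2.1 Architecture and Symmetries

We consider fully-connected ReLU networks with biases, widths $(N_0,\dots,N_{L-1},1)$ and no output activation. There are $W$ parameters and $W'=N_1+\dots+N_{L-1}$ hidden neurons. We write
$$d=N_0+1,\qquad \tilde x=(x,1)\in\mathbb R^d,\qquad X=(x^{(1)},\dots,x^{(n)}),\qquad [n]=\{1,\dots,n\}.$$
A property is *generic* if it holds outside the zero set of a nonzero polynomial. The symbol $\odot$ is the entrywise product, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_P$ is the indicator vector of a set $P$.

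For generic $\theta$, the positive rescalings of the hidden neurons span $W'$ dimensions of $\ker Df_\theta(X)$. The *hidden symmetries* form the quotient of the kernel by these directions. By the constant rank theorem, a generic $\theta$ is locally identifiable up to rescaling exactly when the local dimension equals $W-W'$.

### 2.2 Activation Patterns

Let $\delta\in\{0,1\}^{W'}$. Replacing each ReLU with multiplication by the corresponding entry of $\delta$ gives an affine function $x\mapsto\langle g_\delta(\theta),\tilde x\rangle$, where $g_\delta:\mathbb R^W\to\mathbb R^d$ is polynomial. For $\Delta=(\delta_1,\dots,\delta_n)$, set
$$F_{\Delta,X}(\theta)=\big(\langle g_{\delta_i}(\theta),\tilde x^{(i)}\rangle\big)_{i\in[n]},\qquad r(\Delta)=\max_{X,\theta}\ \operatorname{rank}DF_{\Delta,X}(\theta).$$
We call $\Delta$ *realizable* if it is the activation pattern of some $(X,\theta)$ at which no hidden pre-activation vanishes.

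On an open set of parameters with pattern $\Delta$, we have $f_\theta(X)=F_{\Delta,X}(\theta)$. Almost everywhere on this set, the local dimension equals $\max_\theta\operatorname{rank}DF_{\Delta,X}(\theta)$. We call such parameters *regular*. They form the sets $\mathcal U_j^X$ of Bona-Pellissier et al. (2024).

There are finitely many $\Delta$. Hence, for generic $X$, every regular parameter with pattern $\Delta$ has local dimension $r(\Delta)$. This holds almost surely when the inputs are independent and have a density.

## 3 Rank Properties at Any Depth

For $A\subseteq[n]$, let $\rho(A)$ be the generic rank of the differential of $\theta\mapsto(g_{\delta_i}(\theta))_{i\in A}$. It is the dimension of a pattern variety in the sense of Alexandr and Montúfar (2025).

**Proposition 1.** *For every architecture and every $\Delta$, the function $\rho$ is submodular and*
$$r(\Delta)=\min_{A\subseteq[n]}\big\{n-|A|+\rho(A)\big\}.\tag{1}$$

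**Corollary 2.** *Let $X$ be generic and $R:\mathbb R^n\to\mathbb R$ be differentiable. Let $\theta$ be a regular critical point of $\theta\mapsto R(f_\theta(X))$, with pattern $\Delta$. If $A$ attains the minimum in (1), then $\partial_iR(f_\theta(X))=0$ for all $i\notin A$.*

The proofs are in Appendix A.

For the square loss, the examples outside $A$ are therefore fitted exactly, whatever the labels. The local dimension charges one unit for each of these memorized examples, and adds the number of degrees of freedom of the affine pieces used on the others.

## 4 Exact Formulas

Let $s_j\in\{0,1\}^n$ record the examples on which neuron $j$ of the first hidden layer is active.

### 4.1 One Hidden Layer

Let $S_A\subseteq\mathbb R^A$ be the span of the restrictions of $s_1,\dots,s_{N_1}$ to $A$.

**Proposition 3.** *If $L=2$, then*
$$r(\Delta)=\min_{A\subseteq[n]}\big\{n-|A|+N_0\dim S_A+\dim(S_A+\mathbb R\mathbf 1)\big\}.$$

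The proof is in Appendix B.1. In any input dimension, a small local dimension thus means that, after a few examples are removed, few neurons have linearly independent activations.

*Example.* Take widths $(1,1,1)$ and $n=3$. For $s_1=(0,0,0)$, $(0,0,1)$, $(0,1,1)$ and $(1,1,1)$, the formula gives $1$, $2$, $3$ and $2$. These are the values in Section 4.2 of Bona-Pellissier et al. (2024). For $s_1=(0,0,1)$, the minimizer is $A=\{1,2\}$, and the third example is memorized.

### 4.2 Two Hidden Layers

Let $t_k\in\{0,1\}^n$ record the activity of neuron $k$ of the second hidden layer. Restricting all vectors to $A$, define
$$C_0^A=\operatorname{span}\{\mathbf 1,t_1,\dots,t_{N_2}\},\qquad C_j^A=\operatorname{span}\{s_j\odot t_k:k\in[N_2]\}\quad(j\in[N_1]),$$
and $C_j^A=\{0\}$ for $j>N_1$.

Let $e_1,\dots,e_d$ be the canonical basis of $\mathbb R^d$. Put $e_0=-(e_1+\dots+e_d)$ and $e_Q=\sum_{i\in Q}e_i$. A *family of partitions* is a tuple $\Pi=(\Pi_1,\dots,\Pi_{N_1})$, where $\Pi_j$ is a partition of $\{0,\dots,d\}\setminus\{j\}$ into $|\Pi_j|$ parts.

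**Theorem 4.** *If $L=3$ and $N_1\le N_0+1$, then for every $\Delta$,*
$$r(\Delta)=\min_{A,\Pi}\Bigg\{n-|A|+\sum_{j=1}^{N_1}\big(d-|\Pi_j|\big)+\dim\Big(C_0^A\otimes e_0+\sum_{j=1}^{N_1}\sum_{Q\in\Pi_j}C_j^A\otimes e_Q\Big)\Bigg\}.\tag{2}$$
*If $N_1\le N_0$, we also have the simpler expression*
$$\rho(A)=\sum_{i=0}^{N_0}\ \min_{J\subseteq[N_1]}\Big\{N_1-|J|+\dim\Big(C_i^A+\sum_{j\in J}C_j^A\Big)\Big\}.\tag{3}$$

The proof is in Appendices B.2 and B.3.

The last term of (2) is the rank of an explicit matrix with entries in $\{-1,0,1\}$, built from $\Delta$ alone. When each $\Pi_j$ has one part and $A=[n]$, the expression in braces is at most $W-W'$, and we recover the parameter count. When all parts are singletons, it treats the products of weights along paths as independent variables. The theorem says that the intermediate choices account for all hidden symmetries.

## 5 Universality Beyond the Threshold

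The bound $N_1\le N_0+1$ has a geometric meaning. In $\mathbb R^{N_0}$, any $N_0+1$ generic hyperplanes bound a simplex, and all simplices are affinely equivalent. With one more hyperplane, the arrangement has continuous invariants. We now show that these can serve as the variables of an arbitrary symbolic matrix.

For $M(z)=z_1M_1+\dots+z_sM_s$ with integer matrices $M_j$, let $\kappa(M)$ be the dimension of $\ker M(z)$ for generic $z$.

**Theorem 5.** *Given $M$, one can construct in polynomial time widths $(N_0,N_0+2,N_2,1)$, a rational parameter $\theta^\circ$ and a rational sample $X^\circ$ in $(0,\infty)^{N_0}$, with no vanishing hidden pre-activation, whose pattern $\Delta^\circ$ satisfies*
$$r(\Delta^\circ)=W-W'-\kappa(M).$$
*Moreover, let $\theta$ be generic and close enough to $\theta^\circ$. Then*
$$\operatorname{rank}Df_\theta(X)=W-W'-\kappa(M)\tag{4}$$
*for every sample $X$ in $[0,\infty)^{N_0}$ that contains $X^\circ$ and on which no hidden pre-activation vanishes.*

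**Corollary 6.** *After a hidden layer of width $N_0$ is inserted in front of this network and $X^\circ$ is enlarged, (4) holds for samples in all of $\mathbb R^{N_0}$, with the new values of $W$ and $W'$.*

The proofs are in Appendix C.

In the network of Theorem 5, every hidden neuron switches on the sample, and any two neurons in consecutive hidden layers are active together on some example. The hidden symmetries are collective changes of the second-layer weights that cancel in the output. By Corollary 6, they need not come from a lack of data, since they can be symmetries of the function itself.

For instance, the rigidity matrix of a graph in any dimension is linear in the coordinates of its vertices. The infinitesimal motions of any generic bar framework are therefore the hidden symmetries of a network with two hidden layers.

## 6 How Hard It Is to Compute $r(\Delta)$

Running times are measured in terms of $n$ and the total number of neurons, inputs included.

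**Theorem 7.**

1. *If $L=2$, or if $L=3$ and $N_1\le N_0+1$, then $r(\Delta)$ is computable in deterministic polynomial time.*
2. *Fix $k\ge2$ and consider the networks with $L=3$ and $N_1=N_0+k$. Alternatively, fix $L\ge4$ and consider those with $N_0=\dots=N_{L-1}$. In each class, computing $r(\Delta)$ for realizable $\Delta$ is polynomial-time equivalent to Edmonds' problem. For $L=3$ and $k=2$, so is deciding whether $r(\Delta)=W-W'$.*
3. *If a checkable formula holds for the realizable patterns of one of the classes in Item 2, then either $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$, or the permanent has no polynomial-size arithmetic formulas over $\mathbb Q$.*

The proof is in Appendix D.

Item 3 does not prove that no formula exists. It shows that extending (2) by a single neuron is as hard as finding a formula for all symbolic matrices.

The genericity of the inputs matters in Item 1. Padding $X^\circ$ with zero coordinates makes $N_1\le N_0$ without changing the local dimension.

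## 7 Conclusion and Perspectives

For scalar outputs and generic inputs, the local dimension has an exact combinatorial description with one hidden layer, and with two hidden layers up to $N_1=N_0+1$. One more neuron or one more layer makes it as general as the rank of a symbolic matrix.

Two cases remain open. With vector outputs, each input appears in several rows of the Jacobian, and the proof of Proposition 1 no longer applies. Also, our reduction lets $N_0$ grow, so it leaves open the case of a fixed input dimension.

## Appendix A. Proofs of Section 3

We use the following form of Rado's theorem (Rado, 1942; see also Lovász, 1989).

**Lemma 8.** *Let $C,T_1,\dots,T_n$ be subspaces of a finite-dimensional real vector space. For generic $(y_1,\dots,y_n)\in T_1\times\dots\times T_n$,*
$$\dim\big(C+\operatorname{span}\{y_1,\dots,y_n\}\big)=\min_{A\subseteq[n]}\Big\{n-|A|+\dim\Big(C+\sum_{i\in A}T_i\Big)\Big\}.$$

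*Proof of Proposition 1.* Fix $\theta$, and let $T_i$ be the row space of $Dg_{\delta_i}(\theta)$. Row $i$ of $DF_{\Delta,X}(\theta)$ is $(\tilde x^{(i)})^\top Dg_{\delta_i}(\theta)$. As $x^{(i)}$ varies, the nonzero multiples of this row are dense in $T_i$. By Lemma 8, the maximum rank over $X$ is
$$\min_A\Big\{n-|A|+\dim\sum_{i\in A}T_i\Big\}.$$
We always have $\dim\sum_{i\in A}T_i\le\rho(A)$, with equality for all $A$ when $\theta$ is generic. This gives (1). It also gives submodularity, since the dimension of a sum of subspaces is submodular. ∎

*Proof of Corollary 2.* The rows of $Df_\theta(X)$ indexed by $A$ have rank at most $\rho(A)$, and all rows together have rank $n-|A|+\rho(A)$. The rows outside $A$ are thus independent modulo those in $A$. At a critical point, $\nabla R(f_\theta(X))$ gives a linear relation among the rows, so its entries outside $A$ vanish. ∎

We will also use the following remark. If every pattern of $\Delta$ occurs at $d$ affinely independent inputs of $X$, then
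$$\ker DF_{\Delta,X}(\theta)=\bigcap_{i\in[n]}\ker Dg_{\delta_i}(\theta).\tag{5}$$
In that case $r(\Delta)=\rho([n])$, and this value is attained at $X$ for generic $\theta$.

## Appendix B. Proofs of Section 4

Let $u_j\in\mathbb R^d$ collect the weights and bias of neuron $j$ of the first hidden layer, and let $u_0=(0,\dots,0,1)$. Let $v$ be the output weights and $c$ the output bias. We view $(g_{\delta_i}(\theta))_{i\in A}$ as an element of $\mathbb R^A\otimes\mathbb R^d$.

### B.1 Proof of Proposition 3

This element is $c\,\mathbf 1\otimes u_0+\sum_jv_j\,s_j\otimes u_j$. When no $v_j$ vanishes, the range of its differential is $\mathbb R\mathbf 1\otimes u_0+S_A\otimes\mathbb R^d$. Hence $\rho(A)=N_0\dim S_A+\dim(S_A+\mathbb R\mathbf 1)$, and we apply (1). ∎

### B.2 A Min–Max Lemma

Let $V$ be a finite-dimensional real vector space, let $C_0,\dots,C_d$ be subspaces of $V$, and let $m\le d$. Put $E=\sum_{i=0}^dC_i\otimes e_i$. For a family of partitions $\Pi=(\Pi_1,\dots,\Pi_m)$ and for $a\in C_1\times\dots\times C_m$, define
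$$E_\Pi(a)=E+\sum_{j=1}^m\sum_{Q\in\Pi_j}\mathbb R\,a_j\otimes e_Q,\qquad E_\Pi=E+\sum_{j=1}^m\sum_{Q\in\Pi_j}C_j\otimes e_Q,$$
and $\operatorname{cost}(\Pi)=\sum_j(d-|\Pi_j|)$. Let $\Pi^0$ be the family whose parts are all singletons, so that $E_{\Pi^0}(a)=E+\sum_ja_j\otimes\mathbb R^d$.

**Lemma 9.** *For generic $a$,*
$$\dim E_{\Pi^0}(a)=\min_\Pi\big\{\dim E_\Pi+\operatorname{cost}(\Pi)\big\}.$$

*Proof.* Fix $a$ maximizing $\dim E_\Pi(a)$ for all $\Pi$ at once, which is a generic condition. Put $\Phi(\Pi)=\dim E_\Pi(a)+\operatorname{cost}(\Pi)$. The vectors $e_Q$, $Q\in\Pi_j$, span a subspace of codimension $d-|\Pi_j|$. Hence
$$\dim E_{\Pi^0}(a)=\Phi(\Pi^0)\le\Phi(\Pi)\le\dim E_\Pi+\operatorname{cost}(\Pi).$$

Call $\Pi$ *nested* if, for all distinct $j,k\in[m]$, every part of $\Pi_k$ that does not contain $j$ lies inside a part of $\Pi_j$. The family $\Pi^0$ is nested. Among the nested families with $\Phi(\Pi)=\Phi(\Pi^0)$, choose one with the fewest parts. It suffices to prove that $E_\Pi(a)=E_\Pi$.

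Let $\mathcal B_j$ be the space of vectors $\lambda=(\lambda_i)_{i\ne j}$ that are constant on each part of $\Pi_j$. Write $e_\lambda=\sum_{i\ne j}\lambda_ie_i$, and set
$$\mathcal A_j=\{\lambda\in\mathcal B_j:\ C_j\otimes e_\lambda\subseteq E_\Pi(a)\}.$$
We must show that $\mathcal A_j=\mathcal B_j$ for all $j$.

A linear form $\omega$ on $V\otimes\mathbb R^d$ is the same as a tuple of linear forms $\omega_i=\omega(\cdot\otimes e_i)$ on $V$ with $\sum_{i=0}^d\omega_i=0$. Write $\omega_Q=\sum_{i\in Q}\omega_i$. The annihilator $\Omega$ of $E_\Pi(a)$ is given by
$$\omega_i|_{C_i}=0\quad(0\le i\le d),\qquad\qquad\omega_Q(a_k)=0\quad(k\in[m],\ Q\in\Pi_k).\tag{6}$$
A vector $\lambda\in\mathcal B_j$ lies in $\mathcal A_j$ if and only if $\sum_{i\ne j}\lambda_i\omega_i$ vanishes on $C_j$ for all $\omega\in\Omega$.

*Step 1: $\mathcal A_j$ is an algebra.* For $\lambda\in\mathcal A_j$ and $\omega\in\Omega$, define
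$$\omega^\lambda_i=\lambda_i\omega_i\quad(i\ne j),\qquad\omega^\lambda_j=-\sum_{i\ne j}\lambda_i\omega_i.$$
We claim that $\omega^\lambda\in\Omega$. Its entries sum to zero. The first condition in (6) is clear for $i\ne j$, and holds for $i=j$ because $\lambda\in\mathcal A_j$. For the second condition, let $Q\in\Pi_k$.

- If $j\notin Q$, then $\lambda$ is constant on $Q$, by definition when $k=j$ and by nestedness otherwise. So $\omega_Q^\lambda$ is a multiple of $\omega_Q$ and vanishes at $a_k$.
- If $j\in Q$, then $-\omega_Q^\lambda$ is the sum of $\omega_k^\lambda$ and of the $\omega_{Q'}^\lambda$ over the other parts $Q'$ of $\Pi_k$. Each of these terms vanishes at $a_k$.

This proves the claim. Applying the criterion for $\mu\in\mathcal A_j$ to $\omega^\lambda$ gives $\lambda\odot\mu\in\mathcal A_j$. Moreover $\mathbf 1\in\mathcal A_j$, since $\sum_{i\ne j}e_i=-e_j$.

A unital algebra of real functions on a finite set consists of all functions constant on the parts of some partition. Thus $\mathcal A_j$ corresponds to a partition $\Pi'_j$ whose parts are unions of parts of $\Pi_j$.

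*Step 2: $\Pi'$ is nested.* Let $j\ne k$, let $Q\in\Pi'_k$ with $j\notin Q$, and let $P\in\Pi'_j$. Apply the criterion for $\mathbf 1_Q\in\mathcal A_k$ to $\omega^{\mathbf 1_P}\in\Omega$. It shows that $\omega_{Q\cap P}$ vanishes on $C_k$ for all $\omega\in\Omega$.

Each part of $\Pi_k$ inside $Q$ lies in a part of $\Pi_j$, so it is contained in $P$ or disjoint from $P$. Hence $\mathbf 1_{Q\cap P}\in\mathcal B_k$, and therefore $\mathbf 1_{Q\cap P}\in\mathcal A_k$. Since $Q$ is a part of $\Pi'_k$, the set $Q\cap P$ is empty or equal to $Q$.

*Step 3: $\Phi(\Pi')=\Phi(\Pi)$.* For $b\in C_1\times\dots\times C_m$, consider the linear map
$$T_b:\bigoplus_j\mathcal B_j\to(V\otimes\mathbb R^d)/E,\qquad(\lambda^1,\dots,\lambda^m)\mapsto\sum_jb_j\otimes e_{\lambda^j}.\tag{7}$$
It depends linearly on $b$ and has range $E_\Pi(b)/E$, so its rank is maximal at $b=a$. It follows that
$$T_b(\ker T_a)\subseteq\operatorname{Range}T_a\quad\text{for all }b.$$
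Indeed, suppose that $T_ay=0$ and $T_by\notin\operatorname{Range}T_a$. For small $\varepsilon\ne0$, the range of $T_a+\varepsilon T_b$ contains $T_by$ and a small perturbation of a basis of $\operatorname{Range}T_a$. This contradicts maximality.

Taking $b$ with a single nonzero component gives $\ker T_a\subseteq\bigoplus_j\mathcal A_j$. The restriction of $T_a$ to $\bigoplus_j\mathcal A_j$ thus has the same kernel as $T_a$, and its range is $E_{\Pi'}(a)/E$. Consequently,
$$\dim E_\Pi(a)-\dim E_{\Pi'}(a)=\sum_j\big(|\Pi_j|-|\Pi'_j|\big)=\operatorname{cost}(\Pi')-\operatorname{cost}(\Pi).$$

Steps 2 and 3 and the minimality of $\Pi$ give $\Pi'=\Pi$. Hence $\mathcal A_j=\mathcal B_j$ for all $j$. ∎

### B.3 Proof of Theorem 4

Fix $A$, and write $m=N_1$ and $C_j=C_j^A$. Let $w_{kj}$ be the second-layer weights, with biases $w_{k0}$. Then
$$(g_{\delta_i}(\theta))_{i\in A}=\sum_{j=0}^ma_j\otimes u_j,\qquad a_0=c\,\mathbf 1+\sum_kv_kw_{k0}\,t_k,\qquad a_j=\sum_kv_kw_{kj}\,s_j\odot t_k.$$
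When no $v_k$ vanishes, the vectors $a_j\in C_j$ and $u_1,\dots,u_m$ vary freely and independently. So $\rho(A)$ is the generic dimension of
$$\sum_{j=0}^mC_j\otimes u_j+\sum_{j=1}^ma_j\otimes\mathbb R^d.\tag{8}$$

Suppose that $m\le d$. Complete generic $u_0,\dots,u_m$ to $d+1$ vectors, any $d$ of which are independent. Their unique linear relation has no zero coefficient, so we may rescale them to sum to zero. An automorphism of $\mathbb R^d$ then maps them to $e_0,\dots,e_d$. Neither operation changes the dimension of (8), which therefore equals $\dim E_{\Pi^0}(a)$.

Lemma 9 and (1) now give (2). The terms $C_j\otimes e_j$ with $j\ge1$ are omitted there because $e_j=-\sum_{Q\in\Pi_j}e_Q$.

If $m\le N_0$, complete the vectors instead to a basis $u_0,\dots,u_{N_0}$. Then (8) is the direct sum of the spaces $(C_i+\operatorname{span}\{a_1,\dots,a_m\})\otimes u_i$, and Lemma 8 gives (3). ∎

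## Appendix C. Proofs of Section 5

Let $M$ have $p$ columns. Adding a zero matrix if necessary, we assume that $s\ge2$.

### C.1 A Normal Form for the Matrix

Let $Y=(\mathbb R^p)^s$, with elements $y=(y_1,\dots,y_s)$. Define lists of integer linear forms on $Y$:

- for $j\le s$, the list $G_j$ consists of the coordinates of $y_j$;
- the list $G_{s+1}$ consists of the coordinates of $y_j-y_1$, for $2\le j\le s$;
- the list $G_{s+2}$ consists of the coordinates of $\sum_jM_jy_j$.

**Lemma 10.** *For generic pairs $(\lambda_j,\mu_j)\in\mathbb R^2$, the solutions $(\alpha,\beta)\in Y^2$ of*
$$\gamma(\lambda_j\alpha+\mu_j\beta)=0\qquad(j\in[s+2],\ \gamma\in G_j)$$
*form a space of dimension $\kappa(M)$.*

*Proof.* Take $y'=\lambda_{s+1}\alpha+\mu_{s+1}\beta$ and $y''=\lambda_{s+2}\alpha+\mu_{s+2}\beta$ as new unknowns. For $j\le s$, the vector $\lambda_j\alpha+\mu_j\beta$ is a nonzero multiple of $y''-z_jy'$, where $(z_1,\dots,z_s)$ is generic. The equations become
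$$y'_1=\dots=y'_s,\qquad y''_j=z_jy'_j,\qquad\sum_jM_jy''_j=0.$$
Their solutions correspond bijectively to the vectors $y'_1\in\ker M(z)$. ∎

We next encode these forms by equations with coefficients $0$ and $1$. Build a sequence of forms that starts with the $ps$ coordinates of $Y$. Each later entry is minus an earlier entry, or minus the sum of two entries at distinct earlier positions. These operations allow copying, doubling and addition. Using binary expansions, we obtain all forms of all lists $G_j$ in polynomially many steps.

Finally, for each $j$ and each $\gamma\in G_j$, append a new entry $-\gamma$ that is never used afterwards. Let $K_j$ be the set of positions of these final entries.

Call the whole sequence $\gamma_1,\dots,\gamma_N$. Each step gives a relation $\sum_{k\in P}\gamma_k=0$ with $|P|\in\{2,3\}$. Let $\mathcal P$ be the collection of these sets $P$. By construction:

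- the map $y\mapsto(\gamma_k(y))_k$ identifies $Y$ with $S=\{w\in\mathbb R^N:\langle\mathbf 1_P,w\rangle=0\text{ for all }P\in\mathcal P\}$;
- the sets $K_j$ are nonempty and disjoint;
- for each $k\in K_j$, some $P\in\mathcal P$ satisfies $P\cap K_j=\{k\}$.

### C.2 Construction of the Network

Put $d=s+2+2|\mathcal P|$. We attach two subsets $P_i,Z_i\subseteq[N]$ to each $i\in[d]$. For $i\le s+2$, let $P_i=\emptyset$ and $Z_i=K_i$. For the remaining indices, let $Z_i=\emptyset$, and let $P_i$ run through $\mathcal P$ twice. Define
$$B_i=\mathbb R\mathbf 1_{P_i}+\operatorname{span}\{\mathbf 1_{\{k\}}:k\in Z_i\},\qquad B_{d+1}=B_d.$$
Each $B_i$ is nonzero. A vector orthogonal to all of them lies in $S$ and vanishes on $K_1,\dots,K_s$, so it is zero. Hence
$$B_1+\dots+B_d=\mathbb R^N.\tag{9}$$

Let $\tau\in\mathbb R^{N\times d}$ have entries $\tau_{ki}=1$ if $k\in P_i$, $\tau_{ki}=0$ if $k\in Z_i$, and $\tau_{ki}=-1$ otherwise. Each row has at most one zero.

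The widths are $N_0=d-1$, $N_1=d+1$ and $N_2=N$. For any $\theta$, the pre-activations extend to positively homogeneous functions of $\xi=\tilde x$, each bias being multiplied by $\xi_d$. We may therefore work with nonzero $\xi\in[0,\infty)^d$.

At $\theta^\circ$, the first-layer pre-activations are
$$\ell_i(\xi)=\sum_{i'\ne i}\xi_{i'}-\frac{\xi_i}{10}\quad(i\in[d]),\qquad\ell_{d+1}(\xi)=\sum_{i'\ne d}\xi_{i'}-\frac{\xi_d}{20}.$$
The first $d$ of them form the vector $U\xi$, where
$$U=\mathbf 1\mathbf 1^\top-\tfrac{11}{10}I,\qquad U^{-1}=\tfrac{10}{11}\Big(\frac{\mathbf 1\mathbf 1^\top}{d-11/10}-I\Big).$$
With $\sigma$ the ReLU, the second-layer pre-activations are $q(\xi)=\tau U^{-1}\sigma(U\xi)$. The output weights are $1$ and the output bias is $0$.

The entries of $\tau U^{-1}$ have absolute value at most $3$. Since $\sigma(x)=x+\sigma(-x)$,
$$|q_k(\xi)-(\tau\xi)_k|\le3\sum_{i\in[d]}\sigma(-\ell_i(\xi)).\tag{10}$$

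We write a pattern as $(O,t)$, where $O$ is the set of inactive first-layer neurons and $t\in\{0,1\}^N$ is the second-layer pattern.

**Lemma 11.**

1. *For $\theta$ close enough to $\theta^\circ$, every pattern on $[0,\infty)^{N_0}$ satisfies $t\in B_i$ for all $i\in O$.*
2. *For distinct $i,i'\in[d]$, let $t^{ii'}$ be the indicator vector of $P_i\cup(Z_i\cap P_{i'})$. One can construct in polynomial time a rational sample $X^\circ$ in $(0,\infty)^{N_0}$ whose patterns at $\theta^\circ$ are*
$$(\emptyset,t^{ii'}),\qquad(\{i\},t^{ii'}),\qquad(\{d,d+1\},\mathbf 1_{P_d}).\tag{11}$$
*Each occurs at $d$ affinely independent inputs, and no hidden pre-activation vanishes.*

*Proof.* Suppose that $\ell_i(\xi)\le0$ with $i\le d$, and normalize $\xi_i=1$. The other coordinates sum to at most $0.1$. Thus $\ell_{i'}(\xi)>0$ for $i'\in[d]\setminus\{i\}$, and (10) gives $|q_k(\xi)-\tau_{ki}|\le0.4$. So $q_k>0$ for $k\in P_i$, and $q_k<0$ for $k\notin P_i\cup Z_i$. Also, $\ell_{d+1}(\xi)\le0$ implies $\ell_d(\xi)<0$.

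Item 1 thus holds at $\theta^\circ$, even if vanishing pre-activations are assigned either state. It extends to a neighborhood by continuity and by compactness of $\{\xi\ge0:\sum_i\xi_i=1\}$.

By (10), the points $e_i+0.2\,e_{i'}$, $e_i+0.09\,e_{i'}$ and $e_d$ have the three patterns in (11), respectively. At these points, all hidden pre-activations have absolute value at least $0.01$.

Replace each such $\xi$ by the $d$ points $\xi+\eta(\mathbf 1+e_l)$, $l\in[d]$, with $\eta=10^{-3}d^{-2}$. The hidden pre-activations change by at most $3d(d+1)\eta<0.01$. The new points are positive, and they are the columns of the invertible matrix $\eta I+(\xi+\eta\mathbf 1)\mathbf 1^\top$. Dividing each by its last coordinate gives $X^\circ$. ∎

By the properties listed in Appendix C.1, the vectors $t^{ii'}$, $i'\ne i$, span $B_i$. Moreover $t^{12}=0$.

### C.3 Proof of Theorem 5

Let $\theta$ be generic and close to $\theta^\circ$. Let $X$ be a sample in $[0,\infty)^{N_0}$, with no vanishing hidden pre-activation, in which each pattern of (11) occurs at $d$ affinely independent inputs. We show that
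$$\dim\ker Df_\theta(X)=N_1+N_2+\kappa(M).\tag{12}$$
This gives (4), and the value of $r(\Delta^\circ)$ follows from (5).

Use the coordinates $v$, $c$, $u_1,\dots,u_{d+1}$ and $w_j=(v_kw_{kj})_k\in\mathbb R^N$ for $0\le j\le d+1$. Then
$$g_{(O,t)}=c\,u_0+\sum_{j\notin O}\langle t,w_j\rangle u_j,$$
where the sum includes $j=0$. This does not depend on $v$, which accounts for $N_2$ dimensions of the kernel.

Let $(\dot c,\dot w,\dot u)$ be in the kernel. By (5), it annihilates the differential of $g_\delta$ for each pattern $\delta$ in (11). Subtracting two patterns that differ only at first-layer neuron $i$, and using linearity in $t$, gives
$$\langle t,\dot w_i\rangle u_i+\langle t,w_i\rangle\dot u_i=0\qquad(i\in[d+1],\ t\in B_i).$$
Since $B_i\ne\{0\}$ and $w_i$ is generic, $\dot u_i$ is a multiple of $u_i$. The rescalings $(\dot u_i,\dot w_i)=(u_i,-w_i)$ account for $N_1$ further dimensions. After subtracting them, we have $\dot u=0$ and $\dot w_i\perp B_i$.

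The pattern $(\emptyset,0)$ gives $\dot c=0$. The patterns $(\emptyset,t^{ii'})$ and (9) then give $\sum_j\dot w_j\otimes u_j=0$. So the remaining kernel directions satisfy
$$\sum_{j=0}^{d+1}\dot w_j\otimes u_j=0,\qquad\dot w_i\perp B_i\quad(i\in[d+1]).\tag{13}$$
Conversely, assume (13) with $\dot u=0$ and $\dot c=0$. The variation of $g_{(O,t)}$ is $-\sum_{i\in O}\langle t,\dot w_i\rangle u_i$. By Item 1 of Lemma 11, it vanishes for every pattern of $X$.

It remains to solve (13). Expand $u_0$ and $u_{d+1}$ in the basis $u_1,\dots,u_d$:
$$u_0=-\sum_{j=1}^d\lambda_ju_j,\qquad u_{d+1}=-\sum_{j=1}^d\mu_ju_j.$$
The pair $(\lambda,\mu)$ is a rational function of $(u_1,\dots,u_{d+1})$ that takes every value with $\lambda\ne0$. It is therefore generic. With $\alpha=\dot w_0$ and $\beta=\dot w_{d+1}$, the first equation in (13) says that
$$\dot w_j=\lambda_j\alpha+\mu_j\beta\qquad(j\in[d]).$$

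Each $P\in\mathcal P$ is attached to two indices, whose pairs $(\lambda_j,\mu_j)$ are not proportional. Their two conditions say that $\langle\mathbf 1_P,\alpha\rangle=\langle\mathbf 1_P,\beta\rangle=0$. Over all $P$, this means that $\alpha,\beta\in S$, which also implies the condition for $i=d+1$.

Identifying $S$ with $Y$, the conditions for $i\le s+2$ are exactly those of Lemma 10. Their solution space has dimension $\kappa(M)$, which proves (12). ∎

### C.4 Proof of Corollary 6

Insert the layer $x\mapsto\sigma(Hx+b)$, with $(H,b)$ close to $(I,0)$. All its neurons are active on $X^\circ$. Near the origin, the old network has the pattern $\delta^*=(\{d,d+1\},\mathbf 1_{P_d})$. For each $i\in[N_0]$, add $d$ affinely independent inputs near the origin, with coordinate $i$ negative and the others positive.

The sample now contains two patterns that extend $\delta^*$ and differ only at new neuron $i$. Their affine maps differ by $(g_{\delta^*})_i\,(H_{i,:},b_i)$, and $(g_{\delta^*})_i\ne0$ for generic $\theta$. By (5), in any kernel direction $(\dot H_{i,:},\dot b_i)$ is a multiple of $(H_{i,:},b_i)$.

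After subtracting the $N_0$ rescalings of the new layer, we may assume that $\dot H=0$ and $\dot b=0$. What remains is the kernel of the old network on the sample $\sigma(HX+b)$. This sample lies in $[0,\infty)^{N_0}$ and satisfies the hypotheses of (12). ∎

## Appendix D. Proof of Theorem 7

We use three published results.

- **Submodular minimization** (Grötschel et al., 1981). An integer-valued submodular function with polynomially bounded values can be minimized in deterministic polynomial time, given an evaluation oracle.
- **Noncommutative rank** (Fortin and Reutenauer, 2004; Ivanyos et al., 2018; Garg et al., 2020). Given a basis of a space $\mathcal T$ of rational matrices, one can compute in deterministic polynomial time
$$\nu(\mathcal T)=\min_{\mathcal Y}\Big\{\operatorname{codim}\mathcal Y+\dim\sum_{T\in\mathcal T}T\mathcal Y\Big\},$$
where $\mathcal Y$ ranges over the subspaces of the domain.
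- **Hardness from identity testing** (Kabanets and Impagliazzo, 2004). If the set of symbolic matrices with identically zero determinant is in $\mathsf{NP}$, then either $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$, or the permanent has no polynomial-size arithmetic formulas over $\mathbb Q$.

### D.1 Proof of Item 1

By Proposition 1 and submodular minimization, it suffices to evaluate $\rho(A)$. For $L=2$, Appendix B.1 does so.

For $L=3$, let $\mathcal T$ be the space of the maps (7) for the family $\Pi^0$. Its generic rank is $\rho(A)-\dim E$, and this is clearly at most $\nu(\mathcal T)$. Conversely, take a family $\Pi$ that is optimal in Lemma 9, and the rational subspace $\mathcal Y=\bigoplus_j\mathcal B_j$ attached to it. Then
$$\nu(\mathcal T)\le\operatorname{cost}(\Pi)+\dim E_\Pi-\dim E=\rho(A)-\dim E.$$
Hence $\rho(A)=\dim E+\nu(\mathcal T)$, which is computable in polynomial time.

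### D.2 Proof of Items 2 and 3

*Reduction to Edmonds' problem.* Each entry of $DF_{\Delta,X}(\theta)$ is a sum, over the active paths through one parameter, of products of variables. It is thus an entry of $(I-\Gamma)^{-1}$, where $\Gamma$ is the weighted adjacency matrix of an acyclic graph of polynomial size, with weights equal to $1$ or to a variable.

Taking the disjoint union of these graphs gives $DF_{\Delta,X}=J(I-\Gamma)^{-1}J'$, with binary matrices $J,J'$. By the Schur complement formula,
$$\operatorname{rank}\begin{pmatrix}I-\Gamma&J'\\J&0\end{pmatrix}=\operatorname{size}(\Gamma)+\operatorname{rank}DF_{\Delta,X}.$$
Multiplying the constant entries by a new variable gives an instance of Edmonds' problem with the same generic rank.

*Two hidden layers.* Theorem 5 is the converse reduction for $k=2$. For $k>2$, add first-layer neurons that are inactive on the sample.

For square $M$, we have $r(\Delta^\circ)=W-W'$ if and only if $\det M\not\equiv0$. This decision problem is enough to compute ranks. Indeed, a $p'\times p$ matrix $M$ has rank at least $h$ if and only if $\begin{pmatrix}M&Z\\Z'&0\end{pmatrix}$ is nonsingular, where $Z$ and $Z'$ consist of new variables and have sizes $p'\times(p'-h)$ and $(p-h)\times p$.

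*Greater depth.* Embed the network of Theorem 5 in one whose input and hidden widths all equal $\bar N=\max(N_1,N_2)$. Pad the inputs with zeros. The first hidden layer copies the first $N_0$ coordinates, and the next two contain the old network. Each later hidden layer has one neuron, kept active by a large bias. All other neurons are inactive. Repeat each example $\bar N+1$ times, so that the resulting realizable pattern $\Delta$ satisfies $r(\Delta)=\rho([n])$.

Write $x=(x',x'')$ with $x'\in\mathbb R^{N_0}$. For generic parameters, the active part of the first layer computes $H(x'+Zx'')+b$, with $H$ invertible and $Z\in\mathbb R^{N_0\times(\bar N-N_0)}$. Absorb $(H,b)$ and the later layers into the old parameters. The affine pieces become
$$x\mapsto\langle g_\delta(\theta),(x'+Zx'',1)\rangle,$$
with $\theta$ and $Z$ free.

Setting $x''=0$ shows that a kernel direction has $\dot g_\delta=0$ for all $\delta$. The $g_\delta$ span $\mathbb R^d$, because their differences include nonzero multiples of $u_1,\dots,u_d$. Hence also $\dot Z=0$. It follows that
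$$r(\Delta)=r(\Delta^\circ)+N_0(\bar N-N_0),$$
which completes the proof of Item 2.

*Item 3.* In each class, we have built from a square matrix $M$ a realizable $\Delta$ and an integer $h$ such that $\det M\equiv0$ if and only if $r(\Delta)<h$. Given a checkable formula, a string $c$ with $\varphi(\Delta,c)<h$ is an $\mathsf{NP}$ certificate for $\det M\equiv0$. The theorem of Kabanets and Impagliazzo concludes the proof. ∎
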